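# A Short Proof of the Exact Formula for Exponential Query Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In query learning, a decision tree asks yes/no questions until it has identified an unknown object, or the group containing it. Bellala, Bhavnani and Scott expressed the exponential cost of any such tree exactly, in terms of a Rényi entropy and a sum over the internal nodes. Their proof uses two auxiliary functions and two inductions over subtrees. We prove the formula in full generality by a single cancellation. The entropy, the cost and the summands are, respectively, the root value, the leaf total and the increments of one function on the nodes. The same cancellation gives the formula for the average cost and the Rényi entropy lower bound.

## 1 Introduction

A query learning problem consists of objects $\Theta=\{\theta_1,\dots,\theta_M\}$, a prior distribution $\Pi=(\pi_1,\dots,\pi_M)$ on them, and a family of subsets of $\Theta$ called queries. An object $\theta$ is drawn from $\Pi$, and asking a query $q$ reveals whether $\theta\in q$. A questioning strategy is a binary decision tree. Sometimes the objects are divided into groups and only the group of $\theta$ is wanted. In the emergency response application of [1], for example, the class of a toxic chemical may be enough to determine the treatment.

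When long sequences of questions are especially harmful, it is natural to charge $\lambda^d$ for $d$ queries, where $\lambda>1$. The main theorem of Bellala, Bhavnani and Scott [1, Theorem 2] is an exact formula for the expected charge. They derive from it a family of greedy algorithms that extend generalized binary search (GBS).

In this paper, we give a shorter proof of that theorem. Suppose that node $a$ has depth $d_a$ and is reached with probability $p_a$, and let $D_a$ be the exponentiated Rényi entropy of the group at that node. Put

$$\Phi(a)=p_a\left(\lambda^{d_a}+D_a-1\right).$$

At the root no query has been asked, so only the entropy term remains. At a leaf the group is known, so only the cost term remains. Replacing a node by its two children changes the total of $\Phi$ by exactly the summand in the theorem. Adding up these changes proves the formula. The Appendix contains the complete argument, which relies on no earlier result.

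### 1.1 Background and related work

Minimizing the expected number of queries is NP-hard, as shown by Hyafil and Rivest [4], and this has motivated the study of greedy rules such as GBS [5]. The exponential cost is due to Campbell [6], who proved that for prefix codes it is at least a Rényi entropy. Bellala, Bhavnani and Scott obtained an exact formula for the average cost in [3] and for the exponential cost in [1]; see also the conference paper [2].

The proof in [1] is the only one we know of for $\lambda>1$. It introduces a rescaled cost $\widetilde L_\lambda$ and a rescaled entropy $\widetilde H_\alpha$, together with versions of both for every subtree. Each is decomposed over the internal nodes by its own induction, one with three cases and one with two, and the rescalings are then undone. Our proof needs neither the rescalings, the subtree quantities nor the inductions.

Cancellation on a tree is an old idea. The closest earlier tool is the leaf-average node-sum interchange theorem of Rueppel and Massey [7], which writes the mean of a function over the leaves as its root value plus a weighted sum of its increments. Böcherer and Amjad [8] use it to derive chain rules for path length, Shannon entropy and divergence, and Hirschler and Woess [9] treat it on more general trees. Our identity (A.1) is that theorem with the probabilities absorbed into the function, and we claim no novelty for it. Our contribution is the observation that the whole summand of [1] is the increment of the single function $\Phi$.

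### 1.2 Notation

We consider a finite binary decision tree with root $o$, internal nodes $\mathcal I$ and leaves $\mathcal L$. The children of $a\in\mathcal I$ are $l(a)$ and $r(a)$. For any node $a$, we write $d_a$ for its depth, $\Theta_a$ for the set of objects that reach it, and $p_a$ for the prior mass of $\Theta_a$. Thus $d_o=0$, $p_o=1$, and

$$p_{l(a)}+p_{r(a)}=p_a,\qquad d_{l(a)}=d_{r(a)}=d_a+1\qquad(a\in\mathcal I).\tag{1}$$

For $\lambda>1$, the exponential cost of the tree and the associated order $\alpha\in(0,1)$ are

$$L_\lambda(\Pi)=\log_\lambda\sum_{j\in\mathcal L}p_j\lambda^{d_j},\qquad \alpha=\frac1{1+\log_2\lambda}.$$

As in [1], an expression containing $\log_\lambda$ is understood at $\lambda=1$ as its limit for $\lambda\downarrow1$. In particular, L'Hôpital's rule gives $L_1(\Pi)=\sum_{j\in\mathcal L}p_jd_j$.

A probability vector $P$ has Rényi entropy $H_\alpha(P)=\frac1{1-\alpha}\log_2\sum_iP_i^\alpha$ and Shannon entropy $H(P)=-\sum_iP_i\log_2P_i$, where $0\log_20=0$. For a number $\rho\in[0,1]$, we abbreviate $H((\rho,1-\rho))$ to $H(\rho)$.

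Our $p_a$, and the $D_a$ defined below, are written $\pi_{\Theta_a}$ and $\mathcal D_\alpha(\Theta_a)$ in [1]. We allow nodes with $p_a=0$ by setting $D_a=1$ there, and we read every ratio $0/0$ as $0$.

## 2 Object Identification

We first state the formula for trees that identify the object itself, meaning that at most one object reaches each leaf.

**Theorem 1** ([1, Theorem 1]). *For every $\lambda\ge1$ and every tree that identifies the object,*

$$L_\lambda(\Pi)=\log_\lambda\left(\lambda^{H_\alpha(\Pi)}+\sum_{a\in\mathcal I}p_a\left[(\lambda-1)\lambda^{d_a}-D_a+\frac{p_{l(a)}}{p_a}D_{l(a)}+\frac{p_{r(a)}}{p_a}D_{r(a)}\right]\right),$$

*where $D_a=\big[\sum_{k:\,\theta_k\in\Theta_a}(\pi_k/p_a)^\alpha\big]^{1/\alpha}$.*

*Proof.* Put each object in a group of its own and apply Theorem 2. ∎

As an example, take four equally likely objects, the complete tree of depth two, and $\lambda=2$, so that $\alpha=1/2$.

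| Node | $p_a$ | $D_a$ | $\Phi(a)$ | Summand |
|---|---|---|---|---|
| root | $1$ | $4$ | $4$ | $\frac32+\frac32-4=-1$ |
| each node of depth one | $\frac12$ | $2$ | $\frac32$ | $1+1-\frac32=\frac12$ |
| each leaf | $\frac14$ | $1$ | $1$ | none |

The three summands add up to zero, in agreement with $L_2(\Pi)=H_{1/2}(\Pi)=2$. Note that an individual summand can be negative. We return to this point in Section 3.2.

## 3 Group Identification

Now let the labels $\mathbf y=(y_1,\dots,y_M)$ divide the objects into groups $1,\dots,m$. Write $p_a^i$ for the mass of the objects of group $i$ that reach node $a$. The distribution of the group of $\theta$ is then $\Pi_{\mathbf y}=(p_o^1,\dots,p_o^m)$. A tree *identifies the group* if no leaf is reached by objects of two different groups. A leaf may contain several objects, and a group may be spread over several leaves.

**Theorem 2** ([1, Theorem 2]). *For every $\lambda\ge1$ and every tree that identifies the group,*

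$$L_\lambda(\Pi)=\log_\lambda\left(\lambda^{H_\alpha(\Pi_{\mathbf y})}+\sum_{a\in\mathcal I}p_a\left[(\lambda-1)\lambda^{d_a}-D_a+\frac{p_{l(a)}}{p_a}D_{l(a)}+\frac{p_{r(a)}}{p_a}D_{r(a)}\right]\right),\tag{2}$$

*where $D_a=\big[\sum_{i=1}^m(p_a^i/p_a)^\alpha\big]^{1/\alpha}$.*

*Proof.* The proof is given in the Appendix. ∎

The rest of this section is not needed for Theorem 2. It shows that two conclusions drawn from the theorem in [1] follow from the same cancellation (A.1), applied to other functions.

### 3.1 Average case

At $\lambda=1$, the right-hand side of (2) has an explicit form, which is obtained in [1] by L'Hôpital's rule. We derive it directly.

**Definition 1** (Reduction factors [1, 3]). For $a\in\mathcal I$ and each group $i$, let

$$\rho_a=\frac{\max\{p_{l(a)},p_{r(a)}\}}{p_a},\qquad \rho_a^i=\frac{\max\{p_{l(a)}^i,p_{r(a)}^i\}}{p_a^i}.$$

**Corollary 1** ([1, Corollary 3]). *Every tree that identifies the group satisfies*

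$$L_1(\Pi)=H(\Pi_{\mathbf y})+\sum_{a\in\mathcal I}p_a\left[1-H(\rho_a)+\sum_{i=1}^m\frac{p_a^i}{p_a}H(\rho_a^i)\right].$$

*Proof.* Apply (A.1) to the function $p_a(d_a+H(\Pi_a))$, where $\Pi_a=(p_a^i/p_a)_{i=1}^m$. Its root value is $H(\Pi_{\mathbf y})$, and its value at a leaf $j$ is $p_jd_j$. Internal nodes of mass zero contribute nothing. At any other internal node $a$, condition on $\theta\in\Theta_a$, and let $Y$ be the group of $\theta$ and $Z$ the answer to the query at $a$. By (1) and the chain rule for entropy, the increment at $a$ is

$$p_a\,[1-H(Y)+H(Y\mid Z)]=p_a\,[1-H(Z)+H(Z\mid Y)].$$

Finally, $H(Z)=H(\rho_a)$ and $H(Z\mid Y)=\sum_i(p_a^i/p_a)H(\rho_a^i)$. ∎

The connection between reduction factors and information gain used here appears in [3]. When the groups are single objects, every $H(\rho_a^i)$ vanishes, and we recover [1, Corollary 1].

### 3.2 Lower bound

The sum in (2) is interpreted in [1] as the gap in Campbell's bound $L_\lambda(\Pi)\ge H_\alpha(\Pi_{\mathbf y})$. Since its terms can be negative, the bound is not evident from (2). It becomes evident if we multiply the cost and entropy terms in $\Phi$ instead of adding them.

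**Corollary 2.** *Let $\lambda>1$ and $w_a=p_aD_a$. Every tree that identifies the group satisfies*

$$\lambda^{L_\lambda(\Pi)}=\lambda^{H_\alpha(\Pi_{\mathbf y})}+\sum_{a\in\mathcal I}\lambda^{d_a}\left[\lambda\,(w_{l(a)}+w_{r(a)})-w_a\right],\tag{3}$$

*and every term of the sum is nonnegative. Hence $L_\lambda(\Pi)\ge H_\alpha(\Pi_{\mathbf y})$.*

*Proof.* The function $p_a\lambda^{d_a}D_a$ agrees with $\Phi$ at the root and at the leaves, so (A.1) applied to it gives (3). Nonnegativity is the standard quasi-triangle inequality for $\ell^\alpha$. Indeed, $w_a^\alpha=\sum_i(p_a^i)^\alpha$ and $p_a^i=p_{l(a)}^i+p_{r(a)}^i$, so the subadditivity and the concavity of $t\mapsto t^\alpha$ give, in turn,

$$w_a^\alpha\le w_{l(a)}^\alpha+w_{r(a)}^\alpha\le2^{1-\alpha}\,(w_{l(a)}+w_{r(a)})^\alpha.$$

Raise this to the power $1/\alpha$ and use $2^{(1-\alpha)/\alpha}=\lambda$. ∎

## 4 Conclusions

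We have shown that the formula of Bellala, Bhavnani and Scott is a telescoping sum. Its proof consists of evaluating one function at the root, at a leaf and across a split. Two variants of that function give the average-case formula and a decomposition of the gap in Campbell's bound into nonnegative terms.

## Appendix: Proof of Theorem 2

Every node except the root is a child of exactly one internal node. Therefore any real function $\Phi$ on the nodes satisfies

$$\sum_{j\in\mathcal L}\Phi(j)=\Phi(o)+\sum_{a\in\mathcal I}\big[\Phi(l(a))+\Phi(r(a))-\Phi(a)\big],\tag{A.1}$$

because the right-hand side adds each node once and subtracts each internal node once.

Let $\lambda>1$ and take $\Phi(a)=p_a(\lambda^{d_a}+D_a-1)$.

* **Leaves.** At most one group reaches a leaf $j$, so $D_j=1$. The left-hand side of (A.1) is thus $\sum_{j\in\mathcal L}p_j\lambda^{d_j}=\lambda^{L_\lambda(\Pi)}$.

* **Root.** Since $p_o=1$, $d_o=0$ and $\lambda=2^{(1-\alpha)/\alpha}$,
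$$\Phi(o)=D_o=\Big[\sum_{i=1}^m(p_o^i)^\alpha\Big]^{1/\alpha}=\lambda^{H_\alpha(\Pi_{\mathbf y})}.$$

* **Internal nodes.** By (1),
$$\Phi(l(a))+\Phi(r(a))-\Phi(a)=p_a(\lambda-1)\lambda^{d_a}-p_aD_a+p_{l(a)}D_{l(a)}+p_{r(a)}D_{r(a)},$$
which is the summand in (2).

Taking $\log_\lambda$ of (A.1) now gives (2). Since the two sides of (2) agree for all $\lambda>1$, their limits as $\lambda\downarrow1$ also agree, which is the case $\lambda=1$. ∎
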